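# Roots of Roots of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton proposed inverting implication between clauses by generalising under θ-subsumption and then extracting an *n*th root. One application of these operations is known to be incomplete. This paper asks what is reached when they are applied repeatedly. It is shown that repetition is still incomplete, and that its reach is undecidable even for function-free clauses, where implication itself is decidable. There is a fixed function-free, non-Horn clause with four recursive literals for which no algorithm decides whether it can be reached from a given ground clause. When it can be reached, the number of roots required has no computable bound. For clauses with at most three recursive literals, and for definite clauses, one root of unrestricted degree suffices. However, if degrees are limited to any fixed $n\ge 2$, the problem is undecidable for a fixed function-free definite clause whose ground consequences are recognisable in polynomial time.

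## 1 Introduction

Muggleton [9] treated resolution as a multiplication of clauses. Resolving a clause with itself gives its powers, and reversing the process gives its roots. His proposal was to find the clauses which imply $D$ among the roots of the clauses which θ-subsume $D$.

The proposal meets two difficulties. Some implicants of $D$ are not of this form [10], and it is unclear which degree of root should be tried [9, Section 6.1]. The same remedy suggests itself for both, namely to go on generalising and take roots of roots. Repeated squaring builds balanced resolution trees, which a single power does not. It also reaches high powers by steps of degree two. It is natural to ask, then, which implicants can be found by iteration.

The question is studied here through two fixed function-free clauses.

$$
\begin{aligned}
G &= \; s(Y),\, m(U) \leftarrow s(X),\, m(V),\, r(X,Y,U,V)\\
H &= \; s(Y) \leftarrow s(X),\, s(V),\, r(X,Y,V)
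\end{aligned}
$$

Whether $G$ implies a given function-free ground clause is a propositional problem. For $H$ it is Cook's path system problem [1], which is solvable in polynomial time. In contrast, the following are proved.

- It is undecidable whether $G$ can be reached from a given function-free ground clause by root extractions and θ-generalisations (Theorem 15).
- For each $n\ge2$, the same problem is undecidable for $H$ when only roots of degree at most $n$ are allowed (Theorem 12).

These results concern all roots, so they do not depend on the algorithm used to extract them. Earlier work is discussed in Section 2. Sections 3 and 4 develop the tools, which are applied to $H$ in Section 5 and to $G$ in Section 6. Logical conventions are collected in Appendix A.

## 2 Single roots

The following definition is Muggleton's.

**Definition 1 (Powers and roots)** *The first powers of a clause $C$ are its variants. An $(n+1)$th power of $C$ is a variant of a resolvent of an $n$th power of $C$ with $C$. If $E$ is an $n$th power of $C$, then $C$ is a root of $E$ of degree $n$.*

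Powers are thus obtained by input resolution. Nienhuys-Cheng and de Wolf [10] gave a clause which implies a non-tautological clause subsumed by none of its powers. Idestam-Almquist [5] responded by redefining powers to allow arbitrary resolution trees. Here the original definition is kept and the operation is iterated instead. In propositional logic, nesting input resolution does restore completeness (see Gwynne and Kullmann [4]). The difference is that each stage below must consist of a single first-order clause.

In some cases iteration is unnecessary. Call a literal of $C$ *recursive* if its predicate occurs in $C$ with both signs. The next result is essentially the subsumption theorem for SLD-resolution [11]. A proof is included for the present conventions.

**Theorem 2 (When one root suffices)** *Let $C$ be definite or have at most three recursive literals. If $C\models D$ and $D$ is not a tautology, then a power of $C$ θ-subsumes $D$.*

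**Proof.** Reversing the sign of a predicate throughout $C$ and $D$ preserves implication, resolution and subsumption. So $C$ may be assumed definite or wholly negative. Replace the variables of $D$ by new constants. If $C$ is negative, the interpretation consisting of the body atoms of $D$ falsifies $D$ and hence $C$, so $C$ subsumes $D$.

Otherwise the least Herbrand model of $C$ and the body atoms of $D$ contains a head atom $A$ of $D$. Rank its atoms by the stage at which they are derived, giving the body atoms rank 0. Then $A$ has positive rank. Starting with $C$, maintain a power together with a ground instance whose head is $A$ and whose body lies in the model. While some body literal has an instance of positive rank, resolve it with $C$, using an instance of $C$ whose body has lower ranks. The multiset of ranks of the body literals decreases, so the process ends in a power which subsumes $D$. The new constants do not occur in this power and can be turned back into variables. ∎

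With function symbols, implication between Horn clauses is undecidable [7], even for a fixed premise [6]. Those results do not apply here, since implication between function-free clauses is decidable. The undecidability found below comes from the generalisation operations.

## 3 Iterated roots

**Definition 3 (Iterated roots)** *A chain of length $k$ from $C$ to $D$ is a sequence of clauses $C=C_0,C_1,\dots,C_k=D$ in which each $C_i$, $i\ge1$, is θ-subsumed by a power of $C_{i-1}$. It has degree at most $n$ if these powers can all be taken with exponent at most $n$. $C$ is an iterated root of $D$ if there is a chain from $C$ to $D$.*

Read from right to left, a chain alternates θ-generalisation with root extraction. The intermediate clauses are unrestricted and may contain new predicate and function symbols. Each of them implies $D$.

### 3.1 Tables

Ground atoms can be used to make one clause behave like many, a device familiar from single-rule Datalog [3]. Fix two constants $t$ and $f$.

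**Definition 4 (Tables)** *A table for $G$ or $H$ is a finite set $R$ of $r$-atoms over constants, called rows, in which $t$ never stands in the place of $Y$ or $U$ and $f$ never stands in the place of $X$ or $V$. The associated ground clause is*

$$D_R=\big(s(f),m(f)\leftarrow s(t),m(t),R\big)\ \text{ for } G,\qquad D_R=\big(s(f)\leftarrow s(t),R\big)\ \text{ for } H.$$

No $D_R$ is a tautology.

### 3.2 Networks

Let $C$ be $G$ or $H$. A network records how copies of $C$ have been resolved together.

**Definition 5 (Networks)** *A network $N$ consists of finitely many variable-disjoint copies of $C$, called nodes, and a family of disjoint cuts. The ports of a node are its $s$- and $m$-literals. A cut is a set of ports which have the same predicate and include both signs. A port is closed if it lies in a cut, and open otherwise. The clause $\mathrm{cl}(N)$ is obtained from the nodes by identifying the variables within each cut and deleting the closed ports.*

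Ports are named after their variables, so $Y$ and $U$ ports are positive while $X$ and $V$ ports are negative.

Given a table $R$, a *labelling* of $N$ assigns constants to ports so that each cut has a single label and the $r$-atom of each node becomes a row. By Definition 4, a closed port is never labelled $t$ or $f$. A *solution* is a labelling in which every open positive port has label $f$ and every open negative port has label $t$. Thus $\mathrm{cl}(N)$ subsumes $D_R$ exactly when $N$ has a solution.

**Definition 6 (Extensions and towers)** *An $n$-fold extension of $N$ is formed from disjoint copies $N^1,\dots,N^n$ of $N$ by adding one new cut for each $j=2,\dots,n$ in turn. This cut consists of open ports of $N^j$, all of one sign, and still open ports of $N^1,\dots,N^{j-1}$, all of the other sign. A tower is a sequence $N_0,\dots,N_k$ in which $N_0$ is one node with no cuts and each later network is an extension of its predecessor.*

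Two properties of towers will be used.

* **(T1)** The last copy in an extension meets at most one new cut, and does so in ports of a single predicate and sign.
* **(T2)** For each cut, draw arcs from the nodes of its positive ports to the nodes of its negative ports. These arcs form no cycle.

The first is immediate. The second holds because each cut joins two previously unconnected parts, and all its arcs cross in the same direction.

**Lemma 7 (Chains lift to towers)** *Suppose there is a chain of length $k$ from $C$ to $D_R$. Then there is a tower $N_0,\dots,N_k$ such that $N_k$ has a solution and $\mathrm{cl}(N_i)\models D_R$ for every $i$. If the chain has degree at most $n$, each extension uses at most $n$ copies.*

**Proof.** It suffices to make $\mathrm{cl}(N_i)$ subsume $C_i$. So suppose $\mathrm{cl}(N)$ subsumes $E$. It is shown by induction on $e$ that each $e$th power of $E$ is subsumed by the clause of an extension of $N$ with at most $e$ copies. The case $e=1$ is clear.

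Let $F=((F'-\{l\})\cup(E'-\{l'\}))\mu$ be a resolvent of an $(e-1)$th power $F'$ with a variant $E'$ of $E$. Take an extension $N'$ with $\mathrm{cl}(N')\sigma\subseteq F'$, and a fresh copy of $N$ with $\mathrm{cl}(N)\theta\subseteq E'$. If $\sigma$ sends no literal to $l$, then $\mathrm{cl}(N')$ subsumes $F$. If $\theta$ sends no literal to $l'$, then $\mathrm{cl}(N)$ subsumes $F$.

Otherwise the literals sent to $l$ and $l'$ are open ports, because $r$ occurs only negatively. Make them a new cut. The substitution $(\sigma\cup\theta)\mu$ gives all variables of this cut the same value, and so maps the clause of the enlarged network into $F$. ∎

The next lemma is in the spirit of Gottlob's necessary condition for implication [2].

**Lemma 8 (Falsifying labellings)** *Let $\mathrm{cl}(N)\models D_R$. Assign truth values to the ground $s$- and $m$-atoms so that $s(t),m(t)$ are true and $s(f),m(f)$ are false. Then $N$ has a labelling under which every open port is a false literal.*

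**Proof.** Take the constants of $D_R$ as domain and interpret $r$ as $R$. This interpretation falsifies $D_R$, so it falsifies an instance of $\mathrm{cl}(N)$. ∎

### 3.3 Iteration is incomplete

**Example 9 (An implicant which is not an iterated root)** Consider the following table for $G$. Beside each row is the corresponding instance of $G$, without the literals which occur in $D_R$.

| Row | Instance |
|---|---|
| $r(t,a,a,t)$ | $s(a)\vee m(a)$ |
| $r(t,a,f,b)$ | $s(a)\vee\neg m(b)$ |
| $r(b,f,a,t)$ | $\neg s(b)\vee m(a)$ |
| $r(b,f,f,b)$ | $\neg s(b)\vee\neg m(b)$ |
| $r(a,b,f,t)$ | $\neg s(a)\vee s(b)$ |
| $r(t,f,b,a)$ | $\neg m(a)\vee m(b)$ |

The first five instances imply $m(a)$ and $\neg m(b)$, contradicting the sixth. Hence $G\models D_R$.

Suppose there were a chain, and take the tower of Lemma 7. A single node has no solution, so there is a first network with several nodes. By (T1) its last node has exactly one closed port. Only three rows give that port a label other than $t$ or $f$. The other literals of those three instances are as follows.

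| Closed port | Other literals |
|---|---|
| $Y$ | $m(a),\ \neg m(b),\ \neg s(a)$ |
| $X$ | $m(a),\ \neg m(b),\ s(b)$ |
| $U$ | $s(a),\ \neg s(b),\ \neg m(a)$ |
| $V$ | $s(a),\ \neg s(b),\ m(b)$ |

In each case all three can be made true. Every labelling then makes an open port true, contrary to Lemma 8.

## 4 Slow sequences of words

The ports of a network are closed a few at a time, and each is closed only once. In this section computations are encoded as processes of the same kind, which turn zeros of a word into ones.

### 4.1 Counter machines

It is undecidable whether a two-counter machine halts when started with both counters at zero [8]. Such a machine can be drawn as a finite directed graph with two distinct unlabelled vertices, *start* and *stop*. Every other vertex carries at most one instruction. This is either an *operation*, $\mathrm{inc}_i$ or $\mathrm{dec}_i$ for $i=1,2$, or a *test* asserting that counter $i$ is zero or that it is non-zero. The machine halts exactly when there is a walk from start to stop on which every test is true when reached.

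Fix a machine and an integer $c\ge1$. Replace each vertex by a path of $c+1$ vertices. A test is repeated on the whole path, while an operation, or the name start or stop, is kept on the first vertex only. Halting is unaffected, and every cycle now has more than $c$ edges.

Take one *track* for each edge and one for each of the four operations, and number the tracks $1,\dots,d$. For $x\in\mathbb N^d$, a vertex $q$ and an operation $o$, put

$$
\mathrm{at}_q(x)=[q=\text{start}]+\sum_{e\text{ enters }q}x_e-\sum_{e\text{ leaves }q}x_e,
$$

$$
\mathrm{due}_o(x)=\Big(\sum_{e\text{ enters a vertex carrying }o}x_e\Big)-x_o .
$$

All congruences in this section are modulo $c+2$ unless stated otherwise. The vector $x$ is *legal* if both of the following hold.

1. Every $\mathrm{at}_q(x)$ and every $\mathrm{due}_o(x)$ is congruent to 0 or 1.
2. If $\mathrm{at}_q(x)\equiv1$ and $q$ carries a test on counter $i$, then every $\mathrm{due}_o(x)\equiv0$ and the test is true of $x_{\mathrm{inc}_i}-x_{\mathrm{dec}_i}$.

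### 4.2 Codes and colours

The *code* of length $\ell$ of a legal vector $x$ is the binary word whose ones are at positions $1,2,\ell-1,\ell$ and at the positions

$$2(dj+\tau)\qquad(1\le\tau\le d,\ \ 1\le j\le x_\tau).$$

It is defined when $\ell\ge5$ and the displayed positions are at most $\ell-3$. Codes have the following property.

* **(P)** A code begins with 110, ends with 11, and contains the factor 11 nowhere else.

A code is *final* if $\mathrm{at}_{\text{stop}}(x)\equiv1$. A word is *blank* if it is $0^\ell$ with $\ell\ge5$, and *admissible* if it is blank or a code. In a word of length $\ell$, positions $1,2,\ell-1,\ell$ have *colour* $*$. Any other position $i$ has colour $i \bmod 2d(c+1)$.

The admissible words and the final codes are effectively regular languages. An automaton need only check that each track is filled without gaps, count its ones modulo $c+2$, and compare the tracks $\mathrm{inc}_i$ and $\mathrm{dec}_i$ bit by bit. The languages remain regular when each letter is annotated with the colour of its position.

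**Definition 10 (Slow sequences)** *A slow sequence is a sequence $w_0,\dots,w_h$ of admissible words of equal length, with $w_0$ blank and $w_h$ final, in which each step turns zeros into ones at positions of at most $c$ colours and changes nothing else. It is simple if each step changes positions of exactly one colour.*

**Lemma 11 (Slow sequences and halting)** *If there is a slow sequence $w_0,\dots,w_h$, the machine halts by a walk of at most $ch$ edges. If the machine halts, there is a simple slow sequence of words of length $\ell$ for every sufficiently large $\ell$.*

**Proof.** Let $x^i$ be the vector coded by $w_i$, or zero if $w_i$ is blank. Positions on different tracks have different colours, and so do any $c+1$ successive positions on one track. Hence a step adds at most $c$ to the sum of the coordinates, and changes each $\mathrm{at}_q$ and $\mathrm{due}_o$ by at most $c$.

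These quantities start in $\{0,1\}$. The only integers in $[-c,c+1]$ congruent to 0 or 1 are 0 and 1, so they stay in $\{0,1\}$. Since the $\mathrm{at}_q$ sum to 1, there is exactly one vertex $q_i$ with $\mathrm{at}_{q_i}(x^i)=1$.

The edges added in step $i$ form a unit flow from $q_{i-1}$ to $q_i$, or a circulation if these vertices coincide. There are too few of them to contain a cycle, so they form a path, possibly empty. Together these paths give a walk from start to stop with at most $ch$ edges. Whenever the walk crosses the $c+1$ copies of a test, one of them is the endpoint $q_i$ of a step. There every $\mathrm{due}_o$ is 0, so $x^i_o$ counts the executions of $o$ so far. By legality the test is true of the actual counter value. Thus the machine halts.

Conversely, begin with a long blank word and set the four positions of colour $*$, obtaining the code of zero. Follow the halting walk. For each edge $e$ add 1 to $x_e$, and if $e$ enters a vertex carrying an operation $o$, add 1 to $x_o$ in a further step. Every vector is legal, each of these steps sets one position, and the last code is final. ∎

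For a simple slow sequence, let $P_j$ be the set of positions changed in step $j$, and let $\gamma_j$ be their colour.

## 5 Iterating roots of bounded degree

The definite case is the simpler one and is treated first. By Theorem 2, one root of unrestricted degree recovers $H$ from every non-tautological consequence. Bounding the degree changes this.

**Theorem 12 (Bounded degree is undecidable)** *Fix $n\ge2$. It is undecidable, given a table $R$ for $H$, whether there is a chain of degree at most $n$ from $H$ to $D_R$.*

**Proof.** Given a machine, apply Section 4 with $c=n-1$. Construct a non-deterministic automaton reading colour-annotated words, with these properties.

- The initial state is $t$, and no transition enters it.
- The terminal states are $f$ and the colours, and no transition leaves them.
- The words leading from $t$ to $f$ are the final codes. The words leading from $t$ to any one colour are the admissible words.
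- Every transition lies on a path from $t$ to a terminal state.

For each transition from $p$ to $q$ reading bit $\beta$ with colour $\gamma$, put into $R$ the row $r(p,q,t)$ if $\beta=0$, and the row $r(p,q,\gamma)$ if $\beta=1$. It is shown that the chain exists exactly when the machine halts.

*Suppose the machine halts.* Take a simple slow sequence $w_0,\dots,w_h$ whose word length $\ell$ is a power of two. For $0\le a\le h$ let $E_a$ be

$$s(X_\ell)\leftarrow s(t),\,R,\,s(B_{a+1}),\dots,s(B_h),\;r(t,X_1,V_1),\,r(X_1,X_2,V_2),\dots,r(X_{\ell-1},X_\ell,V_\ell).$$

For $i\in P_j$, the term $V_i$ is the constant $\gamma_j$ if $j\le a$, and the variable $B_j$ if $j>a$. All other $V_i$ are $t$.

Squaring $\log_2\ell$ times from $H$, always on the open $X$ port, gives a clause which subsumes $E_0$. For $a<h$, resolve the body literal $s(B_{a+1})$ of $E_a$ with the head of a copy of $E_a$. Send the unified variable to $\gamma_{a+1}$ and the $B$ variables of the copy to $t$. Send the remaining $X$ variables of the copy to the states of a path from $t$ to $\gamma_{a+1}$ reading $w_a$. The body of the copy now lies within $s(t),R$, so the square subsumes $E_{a+1}$. Finally, a path from $t$ to $f$ reading $w_h$ shows that $E_h$ subsumes $D_R$. This is a chain of degree at most 2.

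*Suppose the chain exists.* Take the tower $N_0,\dots,N_k$ of Lemma 7. By induction, each cut contains exactly one $Y$ port and each $N_i$ has exactly one open $Y$ port. Call the node of the latter the *top* of $N_i$.

From any node, pass repeatedly to the node whose $Y$ port shares a cut with the current $X$ port, until that $X$ port is open. This terminates by (T2). The nodes visited, in reverse order, form the *spine* of the original node. The *word* of a spine has a one for each closed $V$ port and a zero for each open one. Let $z_i$ be the word of the top spine of $N_i$. The solution of $N_k$ shows that $z_k$ is a final code.

Apply Lemma 8 with $s$ true only of $t$. It gives a labelling of $N_i$ in which all open negative ports have label $t$. Every spine then follows a path of the automaton from $t$. Therefore, in every $N_i$:

* (a) the word of each spine is a prefix of an admissible word;
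* (b) if the $Y$ port of a node shares a cut with a $V$ port, the word of that node's spine is admissible, since the label of the cut is a colour.

In $N_{i+1}$, the spine of the top of any copy of $N_i$ is a concatenation of top spines of copies. Let $j\ge1$ be least such that $z_j$ contains a one. If $z_j$ were 1 or 11, then $z_k$ would consist of ones, which is false. Hence, by (a), $z_i$ begins with 110 for all $i\ge j$.

Let $j\le i<k$. In $N_{i+1}$, no copy of $N_i$ has its top spine lengthened. Otherwise the longer word would contain 11 away from its beginning and followed by a further letter, contrary to (a) and (P). By identifying each network with the copy containing the top of the next, the top spines of $N_j,\dots,N_k$ therefore become one and the same spine.

Next, each of $z_j,\dots,z_k$ is admissible. This is shown by downward induction, and only the case $z_i\ne z_{i+1}$ needs an argument. In that case a new cut of $N_{i+1}$ joins a $V$ port of the top spine to the top of another copy of $N_i$. If the top spine of that copy also has a newly closed $V$ port, follow its cut to a further copy, and so on. By (T2) this ends at a copy whose top spine still has word $z_i$. By (b), $z_i$ is admissible.

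Finally, the ones of $z_j$ come from the at most $c$ new cuts of $N_j$. Likewise each later change comes from at most $c$ cuts. In the solution of $N_k$, each closed $V$ port of the top spine is labelled by the colour of its position, so each cut accounts for one colour only. A blank word followed by $z_j,\dots,z_k$ is thus a slow sequence. By Lemma 11 the machine halts. ∎

## 6 Iterating roots of arbitrary degree

With unrestricted degrees an extension may add any number of cuts, so the preceding count is no longer available. Property (T1) survives, however: the last copy receives only one cut. Following last copies down a tower gives a part of the network which is built slowly.

That part may receive each cut through either its positive or its negative ports. It is therefore made to carry two computations, one on the $U$ ports and one on the $V$ ports, and is accepted when either has finished.

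### 6.1 The table

Given a machine, apply Section 4 with $c=1$. Consider the pairs $(u,v)$ of admissible words of equal length of which at least one is a final code. Write such a pair as a word of triples $(\alpha,\beta,\gamma)$, giving the bit of $u$, the bit of $v$ and the colour at each position.

Construct a non-deterministic automaton for this language. Its initial state $t$ has no incoming transitions, its only accepting state $f$ has no outgoing transitions, and every transition lies on a path from $t$ to $f$. By counting the first three letters in the state, arrange that no state is reached both by a word of length at most two and by a longer word. States of the first kind are called *early*.

Introduce a new constant $\langle\gamma,\delta\rangle$ for each pair of colours. For each transition from $p$ to $q$ reading $(\alpha,\beta,\gamma)$, let $R$ contain all rows $r(p,q,y,z)$ such that

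- $y=f$ if $\alpha=0$, and $y=\langle\gamma,\delta\rangle$ for some colour $\delta$ if $\alpha=1$;
- $z=t$ if $\beta=0$, and $z=\langle\delta',\gamma\rangle$ for some colour $\delta'$ if $\beta=1$.

### 6.2 From computations to chains

**Lemma 13 (Halting gives a chain of squares)** *If the machine halts, there is a chain of degree at most 2 from $G$ to $D_R$.*

**Proof.** Take a simple slow sequence $w_0,\dots,w_h$ whose word length $\ell$ is a power of two. A *type* is a pair $(a,b)$ with $0\le a,b<h$. It owns variables $A^{ab}_j$ for $a<j\le h$ and $B^{ab}_j$ for $b<j\le h$. A *block* of type $(a,b)$ is a conjunction

$$r(t,X_1,U_1,V_1),\ r(X_1,X_2,U_2,V_2),\ \dots,\ r(X_{\ell-1},f,U_\ell,V_\ell)$$

whose $X$ variables occur nowhere else and whose other terms are as follows.

- For $i\in P_j$, $U_i$ is a constant of the form $\langle\gamma_j,\delta\rangle$ if $j\le a$, and is $A^{ab}_j$ otherwise.
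- For $i\in P_j$, $V_i$ is a constant of the form $\langle\delta,\gamma_j\rangle$ if $j\le b$, and is $B^{ab}_j$ otherwise.
- For $i$ in no $P_j$, $U_i=f$ and $V_i=t$.

List the $h^2$ types in order of non-decreasing $a+b$. A clause is *at stage* $e$ if it consists of $D_R$, the literals $m(A^{ab}_j)$ and $\neg m(B^{ab}_j)$ for all types from the $e$th onwards, and finitely many blocks of those types in its body. The only clause at stage $h^2+1$ is $D_R$.

Squaring $\log_2\ell$ times from $G$, always on $s$, gives a clause which subsumes a stage 1 clause with one block of type $(0,0)$. It remains to pass from each stage to the next.

Let $E$ be at stage $e$, let $E'$ be a renamed copy, and let $(a,b)$ be the $e$th type. Resolve $m(A^{ab}_{a+1})$ in $E$ with the copy of $\neg m(B^{ab}_{b+1})$ in $E'$. Apply the following substitution to this square.

1. Send the unified variable to $\langle\gamma_{a+1},\gamma_{b+1}\rangle$.
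2. In $E'$, send the variables owned by other types back to their originals.
3. In $E$, if $a+1<h$, send the remaining variables owned by $(a,b)$ to their namesakes owned by $(a+1,b)$. The blocks of type $(a,b)$ become blocks of type $(a+1,b)$. If $a+1=h$, send the variables $B^{ab}_j$ to $t$ instead. Each such block then displays the accepted pair $(w_h,w_b)$. Send its $X$ variables to the states of an accepting path, which maps the block into $R$.
4. In $E'$, proceed symmetrically. If $b+1<h$, use the type $(a,b+1)$. If $b+1=h$, send the copies of the variables $A^{ab}_j$ to $f$ and use an accepting path for $(w_a,w_h)$.

The type $(a,b)$ disappears, and the types introduced come later in the list. So the square subsumes a clause at stage $e+1$. ∎

### 6.3 From chains to computations

**Lemma 14 (Any chain gives a halting computation)** *If there is a chain of length $k$ from $G$ to $D_R$, of any degree, then the machine halts by a walk of at most $k$ edges.*

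**Proof.** Take the tower of Lemma 7. Identify each $N_{i-1}$ with the *last* copy in $N_i$, so that $N_0\subseteq N_1\subseteq\dots\subseteq N_k$. By (T1):

* $(\dagger)$ The ports of $N_{i-1}$ which become closed in $N_i$ lie in one cut, and are all of the same kind: $X$, $Y$, $U$ or $V$.

Using only the arcs of $s$-cuts, choose a maximal directed path $\pi$ in $N_k$ through the node of $N_0$. By (T2) and maximality, its first $X$ port and last $Y$ port are open. Let $\pi_i$ be the longest subpath through the node of $N_0$ which uses only cuts of $N_i$. Its nodes lie in $N_i$. Its first $X$ port and last $Y$ port are open in $N_i$, since otherwise $\pi$ would continue through a cut of $N_i$.

Let $u_i$ be the binary word recording which nodes of $\pi_i$ have their $U$ port closed in $N_i$. Define $v_i$ in the same way from the $V$ ports. Under any labelling of $N_i$, the path $\pi_i$ follows a path of the automaton. Under the solution of $N_k$, the path $\pi=\pi_k$ follows an accepting path reading $(u_k,v_k)$. So one of these two words is a final code.

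Assume it is $u_k$. The other case is the same with $V$ in place of $U$, the second component of a label in place of the first, and $m$ taken true only of $t$ in Step 1.

*Step 1. If $u_i$ contains a one, it is a code.* Apply Lemma 8 to $N_i$ with $m$ false only of $f$. Every open $U$ port then has label $f$, so the path followed by $\pi_i$ reads $u_i$ in its first component. Three choices of $s$ are used.

- If $s$ is true only of $t$, the path starts in $t$. So $u_i$ is a prefix of an admissible word, which must be a code.
- If $s$ is false only of $f$, the path ends in $f$. So $u_i$ is a suffix of a code.
- If $s$ is true exactly of the early states, the path leads from an early state to one which is not early. It therefore reads the third letter of an admissible word, so $u_i$ contains a zero.

By the first and third facts, $u_i$ has length at least three. By the second it ends in 11. By (P), a prefix of a code with these two properties is the whole code.

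*Step 2. If $u_i$ contains a one, then $\pi_i=\pi$.* Closed ports stay closed. By Step 1, $u_k$ therefore has two distinct occurrences of 11, at the two ends of $\pi_i$. By (P) these are the ends of $\pi$.

*Step 3. If $j$ is least such that $u_j$ contains a one, then $\pi_{j-1}=\pi$.* Here $j\ge1$, since $N_0$ has no cuts. Suppose $\pi_{j-1}$ is shorter than $\pi_j=\pi$. Then its first $X$ port or its last $Y$ port becomes closed in $N_j$. By $(\dagger)$, the other of these two ports stays open, and so do all $U$ ports on $\pi_{j-1}$. Thus $u_j$ begins or ends with a zero, contrary to Step 1.

*Step 4. The words $u_{j-1},u_j,\dots,u_k$ form a slow sequence.* By the previous steps they have equal length, the first is blank, the others are codes and the last is final. For $i\ge j$ all nodes of $\pi$ lie in $N_{i-1}$. By $(\dagger)$, the positions at which $u_i$ differs from $u_{i-1}$ are those of $U$ ports in one cut. In the solution of $N_k$ these ports share a label $\langle\gamma,\delta\rangle$. Since that solution follows an accepting path along $\pi$, all these positions have colour $\gamma$.

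The sequence has at most $k$ steps, and Lemma 11 completes the proof. ∎

### 6.4 Undecidability

**Theorem 15 (Iterated roots are undecidable)** *It is undecidable, given a function-free non-tautological ground clause $D$, whether $G$ is an iterated root of $D$. This remains so when it is given that $G\models D$. It also remains so when chains are limited to degree at most $n$, for any fixed $n\ge2$.*

**Proof.** By Lemmas 13 and 14, a halting machine gives a chain of degree at most 2, and a non-halting machine gives no chain at all. Whether $G\models D$ is decidable, and there is no chain when it fails. A decision procedure for the case $G\models D$ would therefore settle all cases. ∎

The clause $G$ has four recursive literals. By Theorem 2 and the decidability of function-free implication, no function-free clause with fewer could replace it in the problem with unrestricted degrees.

**Corollary 16 (Length of chains and missed implicants)** *Let $D$ range over function-free ground clauses.*

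1. *No computable function of $D$ bounds the length of a shortest chain from $G$ to $D$ in all cases where a chain exists.*
2. *The set of $D$ such that $G\models D$ but $G$ is not an iterated root of $D$ is not recursively enumerable.*

**Proof.** By Lemma 14, a bound as in (1) would give a computable bound on the running time of every halting machine. For (2), chains can be enumerated and $G\not\models D$ is decidable. An enumeration of the stated set would therefore contradict Theorem 15. ∎

## 7 Conclusion

Taking roots of roots adds power to Muggleton's operations. By Corollary 16, for every $k$ some implicant can be reached, but only with more than $k$ roots. It does not make the operations complete, and even without function symbols there is no algorithm for telling which implicants are missed. For definite clauses one root is enough, but the choice of its degree cannot be avoided by iterating small roots. For $H$, doing so replaces a polynomial-time relation by an undecidable one.

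The tables used above are artificial, and nothing is claimed about how often such clauses arise in learning. The complexity of finding a chain of a fixed length $k\ge2$ and unrestricted degree between function-free clauses has not been determined here.

## Appendix A Definitions from logic

A clause is a finite set of literals, read as their universally quantified disjunction. It is written with its positive atoms, the head, to the left of $\leftarrow$, and its negated atoms, the body, to the right. It is Horn if it has at most one positive literal, and definite if it has exactly one. It is function-free if its terms are variables and constants, and ground if it has no variables. Variants differ by a renaming of variables. $C$ θ-subsumes $D$, or simply subsumes $D$, if $C\theta\subseteq D$ for some substitution $\theta$.

Let $C$ and $D$ be renamed to share no variables. Let $l\in C$ and $l'\in D$ have opposite signs, and let $\mu$ be a most general unifier of their atoms. Then $((C-\{l\})\cup(D-\{l'\}))\mu$ is a resolvent of $C$ and $D$. As in [9], factoring is not built in. Allowing it changes none of the results: the chains constructed above do not need it, and the proof of Lemma 7 holds with sets of literals in place of $l$ and $l'$.

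For function-free $C$ and $D$, the relation $C\models D$ is decided by replacing the variables of $D$ with new constants, forming the finitely many ground instances of $C$, and testing propositional consequence.
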